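\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\Eu}{\mathbb{E}}
\newcommand{\Tp}{\mathbb{T}^{\perp}}
\newcommand{\Np}{\mathbb{N}^{\perp}}
\newcommand{\nodes}{\mathsf{N}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}

\title{Degeneracy in Every Small-Block Reformulation\\ of Sparse Semidefinite Programs}
\author{Claude}
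\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Semidefinite Programs (SDPs) are commonly solved by splitting the matrix variable into small overlapping blocks. Raghunathan and Knyazev showed that the maximal clique decomposition is primal degenerate at low-rank solutions. We show that no other representation of the completable cone by small blocks escapes this, and we quantify the degeneracy. For a $k$-connected chordal pattern on $n$ nodes and a solution of rank $r<k$, every strictly feasible semidefinite lift with blocks of order at most $\beta$ has degeneracy at least $\binom{k-r+1}{2}\lceil (n-\beta)/(\beta-k)\rceil$, however many blocks and auxiliary variables it uses. The bound is positive for all $\beta<n$, and for band patterns it is attained for every admissible $\beta$. For every chordal pattern and every solution we determine the least block order at which the degeneracy can be avoided. We also prove a sharp bound for rank-one solutions on non-chordal patterns. Under strict complementarity, these bounds imply non-unique multipliers and a Schur complement with condition number $\Omega(\mu^{-2})$ on the central path.
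\end{abstract}

\section{Introduction}\label{sec:intro}

A semidefinite program (SDP) minimizes a linear function over an affine section of the positive semidefinite cone. The cost of an Interior Point Method (IPM) rises quickly with the order of the matrix variable, so large sparse instances are usually reformulated with smaller matrices. The \emph{conversion approach} of Fukuda et al~\cite{Fukuda} and Nakata et al~\cite{Nakata}, based on the completion theorem of Grone et al~\cite{Grone}, keeps one block for each maximal clique of a chordal pattern and equates the shared entries. Zhang and Lavaei~\cite{ZhangLavaei} and Zhang~\cite{Zhang} proved complexity bounds for it, and the former showed that it preserves linear independence and Slater's condition. Heuristics for merging cliques are given in~\cite{Nakata,Garstka}.

Conversion does not preserve primal nondegeneracy in the sense of Alizadeh et al~\cite{AHO}. Raghunathan and Knyazev~\cite[Theorem~1]{RK} proved that the converted problem is degenerate whenever the rank of the solution is less than the overlap of two adjacent cliques. They also gave a sufficient condition for non-unique multipliers, and observed on an example that the condition number of the Schur complement grows like $\mu^{-2}$. For linear programs they removed the analogous defect by imposing each bound only once. They remarked, without proof, that no such linear remedy is available for SDPs.

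The conversion is only one \emph{lift}, in the sense of Gouveia et al~\cite{GPT}, of the cone of completable matrices. This raises the question of whether another lift with small blocks behaves better. Lower bounds are known for the order of the blocks in a lift~\cite{Fawzi,Averkov,Saunderson}, for their number~\cite{FawziParrilo}, and for their total size; see~\cite{LiShu} for a recent example. The theorem of Averkov~\cite{Averkov} implies that some block is at least as large as the largest clique, a bound that the conversion attains. We know of no earlier lower bound on degeneracy that holds for all lifts.

\subsection{Our Contribution}

We measure degeneracy by the dimension of the subspace that the definition in~\cite{AHO} requires to be zero. In these terms, \cite[Theorem~1]{RK} says that one particular lift has degeneracy at least $1$. We prove the following for all strictly feasible lifts with blocks of order at most $\beta$, including lifts chosen with knowledge of the solution.

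\begin{itemize}
\item For a $k$-connected chordal pattern and a solution of rank $r<k$, the degeneracy is at least
\begin{equation}\label{headline}
\binom{k-r+1}{2}\left\lceil\frac{n-\beta}{\beta-k}\right\rceil .
\end{equation}
Thus nondegeneracy requires a block of the full order $n$. Theorem~\ref{thm:main} gives the bound for general chordal patterns.
\item Merging cliques attains~\eqref{headline} on band patterns. When all maximal cliques have $\beta$ nodes, no lift adds less degeneracy than the conversion. For every chordal pattern we find the exact block order needed to avoid degeneracy (Theorem~\ref{thm:sharp}).
\item For rank-one solutions with nonzero diagonal, \eqref{headline} holds with $k=2$ on every $2$-connected pattern, chordal or not (Theorem~\ref{thm:nonchordal}).
\item If the original SDP is strictly complementary, the same quantities bound the dimension of the dual optimal set from below. When they are positive, the Schur complement has condition number $\Omega(\mu^{-2})$ (Theorem~\ref{thm:dual}).
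\end{itemize}

Two ingredients are borrowed. The certificates of \S\ref{sec:measure} come from the factorization theorem of~\cite{GPT}. Choosing the factors semialgebraically and expanding them at a smooth point follows Scheiderer~\cite{Sch18,Sch21} and Fawzi~\cite{FawziSep}. The new step is to count independent certificates by assigning cliques to the columns of such a factorization.

\S\ref{sec:sdp} and \S\ref{sec:lifts} set up the problem and its lifts. The theorems are proved in \S\ref{sec:degen} and illustrated in \S\ref{sec:examples}. Open questions are collected in \S\ref{sec:concl}.

\subsection{Notation}

Let $\nodes=\{1,\dots,n\}$ and $\tau(\nu)=\nu(\nu+1)/2$. For $\C\subseteq\nodes$, $\R^{\C}$ is the space of vectors in $\R^n$ supported on $\C$. The all-ones vector is $\one$, and $Du$ is the Jacobian of a map $u$. We write $\Sy^n$ for the real symmetric matrices of order $n$, $\Sy^n_+$ for the positive semidefinite ones, and $\bullet$ for the trace inner product. For a subspace $V$ put $\Sy[V]=\spn\{vv^T: v\in V\}$. This is the space of symmetric matrices with range in $V$, so $\dim\Sy[V]=\tau(\dim V)$ and $\Sy[V]\cap\Sy[V']=\Sy[V\cap V']$.

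\subsection{Background on Graph Theory~\cite{BlairPeyton}}

A \emph{pattern} is the edge set $\F$ of a graph on $\nodes$. A \emph{tree decomposition} of $\F$ is a tree, with edge set $\cE$, whose vertices $s$ carry sets $\C_s\subseteq\nodes$. Each node and each edge of the graph must lie in some $\C_s$, and the sets containing a given node must form a subtree. For $(s,t)\in\cE$, the nodes that occur on both sides of this edge are those of $\C_{st}=\C_s\cap\C_t$.

A graph is \emph{chordal} if it has no induced cycle of length at least $4$. It then has a \emph{clique tree}, a tree decomposition whose sets are its maximal cliques. If the graph is also $k$-connected, then $|\C_{st}|\ge k$ on every edge of the clique tree. When a rooted clique tree is listed with parents before children, the nodes of a clique outside its parent form a nonempty set that meets no earlier clique.

\subsection{Background on Semialgebraic Sets~\cite{BCR}}\label{sec:semialg}

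We use three standard facts. A surjective semialgebraic map has a semialgebraic right inverse. A semialgebraic map on a Euclidean space is analytic, with semialgebraic derivative, on each of finitely many connected open semialgebraic sets whose union is dense; we call these sets its \emph{cells}. The boundary of a semialgebraic set is nowhere dense.

\section{Maximal Clique Decomposition in SDP}\label{sec:sdp}

We study the problem
\begin{equation}\label{sdp}
\min_{X\in\Sy^n}\ A_0\bullet X\quad\text{s.t.}\quad A_p\bullet X=b_p\ \ (p=1,\dots,m),\quad X\succeq0 .
\end{equation}
All $A_p$ are assumed to lie in the space $\Sy_\F$ of symmetric matrices that vanish outside the diagonal and $\F$. Let $P_\F$ be the orthogonal projection onto $\Sy_\F$. The data see $X$ only through $P_\F X$, so~\eqref{sdp} is a problem over the \emph{completable cone}
\[
K_\F=P_\F(\Sy^n_+),\qquad\text{with dual cone}\quad K_\F^*=\Sy_\F\cap\Sy^n_+ .
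\]

\begin{lemma}[{\cite[Theorem~7]{Grone}}]\label{lem:grone}
Given a tree decomposition of $\F$,
\[
K_\F=\{P_\F Z: Z\in\Sy^n,\ Z_{\C_s\C_s}\succeq0\text{ for all }s\}.
\]
\end{lemma}

This is the completion theorem, applied to the chordal graph obtained by making each $\C_s$ a clique.

\section{Conversion Approach and General Lifts}\label{sec:lifts}

Let $\Eu=\Sy^{n_1}\times\dots\times\Sy^{n_\ell}$, viewed as a space of block-diagonal matrices.

\begin{defn}\label{def:lift}
A \emph{lift} of $K_\F$ is an affine subspace $\cL\subseteq\Eu$ containing a point $Y^\circ\succ0$, together with a linear map $\pi:\Eu\to\Sy_\F$, such that $K_\F=\{\pi(Y):Y\in\cL,\ Y\succeq0\}$. Its \emph{order} is $\max_i n_i$. A point $Y\in\cL$, $Y\succeq0$, \emph{lies over} $X\in\Sy^n_+$ if $\pi(Y)=P_\F X$.
\end{defn}

The number of blocks is unrestricted. Each lift turns~\eqref{sdp} into the equivalent \emph{lifted SDP}
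\begin{equation}\label{lifted}
\min_{Y\in\cL}\ A_0\bullet\pi(Y)\quad\text{s.t.}\quad A_p\bullet\pi(Y)=b_p\ \ (p=1,\dots,m),\quad Y\succeq0 .
\end{equation}
By Lemma~\ref{lem:grone}, each tree decomposition gives a \emph{conversion lift}. Here $\cL=\{(Z_{\C_s\C_s})_s:Z\in\Sy^n\}$, and $\pi$ reads each entry from a block that contains it. For a clique tree, \eqref{lifted} is the conversion SDP of~\cite{Fukuda,RK}.

\subsection{Intuition for Primal Degeneracy}

Suppose that $Xw=0$ and that $w\ne0$ is supported on $\C_{st}$. The valid inequality $w^TZw\ge0$ is then active at $Z=X$. In the conversion it can be derived from block $s$ or from block $t$, and the difference of the two derivations is a dependency among active constraints.

The blocks of a general lift have no apparent relation to cliques. We will recover one by differentiating the lift along the rank-one matrices $zz^T$. Each clique is then served by certain columns of a factorization, and a column of length $\beta$ can serve only a limited number of cliques. Dependencies arise where overlapping cliques are served by different columns. The next section makes this precise.

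\section{Primal Degeneracy \& Dual Non-uniqueness of Lifts}\label{sec:degen}

We define the degeneracy in \S\ref{sec:measure} and compute it for conversion lifts in \S\ref{sec:conv}. The main bound is proved in \S\ref{sec:main} and shown to be sharp in \S\ref{sec:sharp}. Non-chordal patterns are treated in \S\ref{sec:nonchordal}, and multipliers in \S\ref{sec:dual}.

\subsection{Measuring Primal Degeneracy}\label{sec:measure}

Let $L=\cL-Y^\circ$. For $Y$ feasible in~\eqref{lifted}, put
\[
\Tp=\prod_i\Sy[\ker Y_i],\qquad
\mathbb{N}=\{Y'\in L: A_p\bullet\pi(Y')=0,\ p=1,\dots,m\}.
\]

\begin{defn}
The \emph{degeneracy} of $Y$ is $\deg Y=\dim(\Tp\cap\Np)$. For $X$ feasible in~\eqref{sdp}, $\deg X=\dim(\Sy[\ker X]\cap\spn\{A_1,\dots,A_m\})$.
\end{defn}

A point is primal nondegenerate~\cite{AHO,RK} exactly when its degeneracy is $0$. If $\cL$ had no positive definite point, separation would give a nonzero $W\succeq0$ in $L^\perp$ orthogonal to all feasible $Y$, and every feasible point would be degenerate. So the requirement $Y^\circ\succ0$ excludes no nondegenerate formulation.

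Call $W\in\Eu$ a \emph{certificate} of $S\in\Sy_\F$ if $W\bullet Y=S\bullet\pi(Y)$ for all $Y\in\cL$. Since $K_\F$ spans $\Sy_\F$, the matrix $S=\phi(W)$ is determined by $W$. The certificates form a linear space on which $\phi$ is linear. For $X\in\Sy^n_+$ define
\begin{gather*}
M_+=\{W\succeq0: W\text{ is a certificate},\ \phi(W)\bullet X=0\},\qquad M=\spn M_+,\\
\delta(X)=\dim(M\cap\ker\phi).
\end{gather*}
The number $\delta(X)$ depends on the lift and on $X$, but not on the data of~\eqref{sdp}.

\begin{lemma}\label{lem:cert}
\begin{enumerate}[(a)]
\item Every $S\in K_\F^*$ has a certificate $W\succeq0$. There is a constant $c$ with $\|W\|\le c\|\phi(W)\|$ for all certificates $W\succeq0$.
\item If $X$ is feasible in~\eqref{sdp}, then $\deg Y\ge\delta(X)$ for every $Y$ over $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The problem $\min\{S\bullet\pi(Y):Y\in\cL,\ Y\succeq0\}$ is strictly feasible with value $0$. Its dual therefore attains the value $0$, and an optimal dual slack is a certificate of $S$. The bound follows from $\lambda_{\min}(Y^\circ)\tr W\le W\bullet Y^\circ=\phi(W)\bullet\pi(Y^\circ)$.

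(b) For $W\in M_+$ we have $W\bullet Y=\phi(W)\bullet X=0$, and so $WY=0$. Thus $M\subseteq\Tp$. Also $\ker\phi\subseteq L^\perp\subseteq\Np$.
\end{proof}

\subsection{Primal Degeneracy of Conversion Lifts}\label{sec:conv}

Given a tree decomposition and $X\in\Sy^n_+$, put
\[
V_s=\ker X\cap\R^{\C_s},\qquad V_{st}=V_s\cap V_t,\qquad \nu_s=\dim V_s,\qquad \nu_{st}=\dim V_{st}.
\]
Since $X\succeq0$, the spaces $V_s$ and $V_{st}$ are the kernels of $X_{\C_s\C_s}$ and $X_{\C_{st}\C_{st}}$, padded with zeros.

\begin{lemma}\label{lem:count}
Let subspaces $U_s$ be indexed by the vertices of a tree. Suppose that for each edge $(s,t)$, the sums of the subspaces on its two sides intersect in $U_s\cap U_t$. Then
\[
\dim\sum_s\Sy[U_s]=\sum_s\tau(\dim U_s)-\sum_{(s,t)}\tau(\dim (U_s\cap U_t)).
\]
\end{lemma}

\begin{proof}
Let $s$ be a leaf with neighbor $t$. The intersection of $\Sy[U_s]$ with $\sum_{s'\ne s}\Sy[U_{s'}]$ contains $\Sy[U_s\cap U_t]$. It is contained in $\Sy[U_s]\cap\Sy[\sum_{s'\ne s}U_{s'}]=\Sy[U_s\cap U_t]$. Remove $s$ and use induction.
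\end{proof}

The lemma applies to the $V_s$ on any subtree, because a vector in both sums lies in $\ker X$ and is supported on $\C_{st}$. It gives an exact form of~\cite[Theorem~1]{RK}, which will supply our upper bounds.

\begin{lemma}\label{lem:conv}
A conversion lift has $\delta(X)\le\sum_{\cE}\tau(\nu_{st})$. If $X$ is feasible and $Y=(X_{\C_s\C_s})_s$, then
\[
\deg Y=\sum_{(s,t)\in\cE}\tau(\nu_{st})+\dim\Big(\spn\{A_1,\dots,A_m\}\cap\sum_s\Sy[V_s]\Big),
\]
and the last term is at most $\deg X$.
\end{lemma}

\begin{proof}
Let $\sigma(W)\in\Sy^n$ be the sum of the blocks of $W$, padded with zeros. It maps $\Tp\cong\prod_s\Sy[V_s]$ onto $\sum_s\Sy[V_s]\subseteq\Sy[\ker X]$. By Lemma~\ref{lem:count}, its kernel on $\Tp$ has dimension $\sum_\cE\tau(\nu_{st})$. This kernel contains $M\cap\ker\phi$. Finally, $W\in\Np$ if and only if $\sigma(W)\in\spn\{A_1,\dots,A_m\}$.
\end{proof}

\subsection{Primal Degeneracy of Arbitrary Lifts}\label{sec:main}

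Fix a lift of order at most $\beta$. For now the pattern is arbitrary. Choose a semialgebraic map $z\mapsto Y(z)$ on $\R^n$ with $Y(z)$ over $zz^T$. Let $u_j(z)$, $j\in J$, be all the columns of all the matrices $Y_i(z)^{1/2}$. For $W\in\Eu$, let $W^j$ be the block of $W$ that corresponds to column $j$. Every certificate satisfies
\begin{equation}\label{factor}
z^T\phi(W)z=\sum_{j\in J}q_j(W,z),\qquad q_j(W,z)=u_j(z)^TW^ju_j(z).
\end{equation}
Where $u_j$ is analytic, define the subspace
\[
E_j(z)=\{Du_j(z)^Tv: v\perp u_j(z)\}\subseteq\R^n .
\]
Call an open ball $B\subset\R^n$ \emph{regular} if the following hold on $B$:
\begin{itemize}
\item no coordinate of $z$ vanishes;
\item each $u_j$ is analytic, and is either identically zero or nowhere zero;
\item each $E_j(z)$ has constant dimension;
\item each inclusion $\R^{\C}\cap z^\perp\subseteq E_j(z)$, $\C\subseteq\nodes$, holds everywhere or nowhere.
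\end{itemize}
By \S\ref{sec:semialg}, every nonempty open set contains a regular ball. Once $B$ is fixed we delete from $J$ the columns that vanish on it. Then
\begin{equation}\label{dimE}
\dim E_j(z)\le\beta-1\qquad(j\in J,\ z\in B).
\end{equation}

\begin{lemma}\label{lem:split}
Let $z$ lie in a regular ball, and let $W\succeq0$ be a certificate of $S$ with $Sz=0$. Then $W^ju_j(z)=0$ for all $j$. The matrices $S_j=Du_j(z)^TW^jDu_j(z)\succeq0$ satisfy
\[
h^TS_jh=\lim_{\eps\to0}\frac{q_j(W,z+\eps h)}{\eps^2},\quad \sum_jS_j=S,\quad \range S_j\subseteq E_j(z)\cap\range S .
\]
\end{lemma}

\begin{proof}
The terms $q_j(W,z)$ are nonnegative with sum $0$, so $W^ju_j(z)=0$. This gives the limit. Evaluating~\eqref{factor} at $z+\eps h$ gives $\sum_jS_j=S$. Hence $0\preceq S_j\preceq S$ and $\range S_j\subseteq\range S$. Since $\range W^j\perp u_j(z)$, also $\range S_j\subseteq E_j(z)$.
\end{proof}

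Until the end of \S\ref{sec:sharp}, $\F$ is chordal, and a clique tree and $X\in\Sy^n_+$ are fixed. Let $\cS=\{s:\nu_s\ge1,\ |\C_s|\ge2\}$. It contains both ends of every tree edge with $\nu_{st}\ge1$. Given a regular ball $B$, the columns that \emph{serve} the clique $s$ are
\[
J_s=\{j\in J:\R^{\C_s}\cap z^\perp\subseteq E_j(z)\text{ for }z\in B\}.
\]
The next lemma provides certificates that use only these columns. It is the reason that no genericity assumption on $X$ is needed.

\begin{lemma}\label{lem:good}
There is a regular ball $B$ with the following property. Let $s\in\cS$ and $0\ne w\in V_s$, and suppose that $\nu_s=1$ or that $w$ is orthogonal to some point of $B$. Then $ww^T$ has a certificate $W\in M_+$ with $W^ju_j\equiv0$ on $B$ for all $j\notin J_s$.
\end{lemma}

\begin{proof}
For each $s\in\cS$ choose a semialgebraic map $y\mapsto W(y)$ on $\R^{\C_s}$ such that $W(y)\succeq0$ is a certificate of $yy^T$. Let $O$ be one of its cells, and let $B$ be any regular ball.

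\emph{Claim. If $z^\perp$ meets $O$ for some $z\in B$, then $W^j(y)u_j\equiv0$ on $B$ for all $y\in O$ and $j\notin J_s$.}

Consider the map from $B$ to projective space that sends a point to the line spanned by its value of $u_j$. The differential at $z$ has kernel $E_j(z)^\perp$, so the map has constant rank. Since $j\notin J_s$, some $h\in E_j(z)^\perp$ is not orthogonal to $\R^{\C_s}\cap z^\perp$. The set $O\cap z^\perp$ is nonempty and open in that subspace, so it contains a point $y_0$ with $y_0^Th\ne0$. By the constant rank theorem there is a smooth curve $\gamma$ in $B$, with $\gamma(0)=z$ and $\gamma'(0)=h$, along which $u_j$ is a nonzero multiple of $u_j(z)$.

The function $y_0^T\gamma(\theta)$ changes sign at $\theta=0$. Hence each $y\in O$ near $y_0$ is orthogonal to some $\gamma(\theta)$. Lemma~\ref{lem:split} gives $W^j(y)u_j(\gamma(\theta))=0$, and so $W^j(y)u_j(z)=0$. By analyticity in $y$ this holds on all of $O$. Because $z$ has no zero coordinate, the hypothesis on $z$ also holds at all nearby points. Analyticity in $z$ now proves the claim.

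By Lemma~\ref{lem:cert}(a), $W(y)$ has a limit point as $y\to w$, and any such limit lies in $M_+$. It therefore suffices to show that $w$, or a nonzero multiple of it, lies in the closure of a cell to which the claim applies. If $w$ is orthogonal to a point of $B$, then so is every $y$ near $w$, and any cell with $w$ in its closure will do.

For each $s\in\cS$ with $\nu_s=1$, fix a cell $O_s$ whose closure contains a nonzero vector of $V_s$. We construct $z$ without zero coordinates such that $z^\perp$ meets every $O_s$. Go through all the cliques, parents first. In $\C_s$ pick a node $i$ that lies in no earlier clique, and give the value $1$ to the other unassigned coordinates in $\C_s$. If $O_s$ is defined, choose $y\in O_s$ with $y_i\ne0$ and $\sum_{i'\in\C_s\setminus\{i\}}y_{i'}z_{i'}\ne0$, which is possible as $|\C_s|\ge2$, and solve $y^Tz=0$ for $z_i\neq0$. Otherwise put $z_i=1$. The required properties of $z$ are open conditions, so they hold throughout some regular ball $B$.
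\end{proof}

Fix this ball, and fix $z\in B$ that is not orthogonal to any nonzero $V_s$ or $V_{st}$. Put
\[
\hat V_s=\R\times(V_s\cap z^\perp)\subseteq\R^{n+1}.
\]
Then $\dim\hat V_s=\nu_s$ for $s\in\cS$, and $\dim(\hat V_s\cap\hat V_t)=\nu_{st}$ whenever $\nu_{st}\ge1$. We identify $(c,w)\in\hat V_s$ with the affine function $f(h)=c+w^Th$, and $\Sy[\hat V_s]$ with the span of the squares of these functions.

\begin{lemma}\label{lem:assign}
For every $\cC\subseteq\cS$ there is an assignment $s\mapsto j(s)\in J_s$, $s\in\cC$, such that
\begin{equation}\label{key}
\delta(X)+\dim\sum_{s\in\cC}\Sy[V_s]\ \ge\ \sum_{j\in J}\dim Q_j,\qquad Q_j=\sum_{s:\,j(s)=j}\Sy[\hat V_s].
\end{equation}
\end{lemma}

\begin{proof}
For $s\in\cC$ choose a finite set $\Gamma_s\subset\hat V_s$ as follows. If $\nu_s=1$, it consists of the constant function $1$. If $\nu_s\ge2$, it consists of $|J|\,\tau(\nu_s)$ nonconstant functions such that the squares of any $\tau(\nu_s)$ of them form a basis of $\Sy[\hat V_s]$. A generic choice has this property.

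\emph{Step 1: rescaled certificates.} For each $s\in\cC$ and $f\in\Gamma_s$ we construct $W_\eps\in M_+$ with $\phi(W_\eps)\in\Sy[V_s]$, and a probability vector $a=a(s,f)\in\R^J$ supported on $J_s$, such that along a sequence $\eps\downarrow0$
\begin{equation}\label{limit}
\eps^{-2}q_j(W_\eps,z+\eps h)\longrightarrow a_jf(h)^2\qquad(j\in J,\ h\in\R^n).
\end{equation}

If $\nu_s=1$, take $w\in V_s$ with $w^Tz=1$ and its certificate $W$ from Lemma~\ref{lem:good}. Put $W_\eps=\eps^2W$ and $a_j=q_j(W,z)$. These numbers sum to $1$ by~\eqref{factor}.

If $\nu_s\ge2$, write $f(h)=w^T(h-h^*)$ with $0\ne w\in V_s\cap z^\perp$, and put $z_\eps=z+\eps h^*$. Since $V_s\not\perp z$, there are $w_\eps\in V_s\cap z_\eps^\perp$ with $w_\eps\to w$. Let $W_\eps$ be the certificate of $w_\eps w_\eps^T$ from Lemma~\ref{lem:good}. Lemma~\ref{lem:split}, applied at $z_\eps$, gives
\[
W^j_\eps u_j(z_\eps)=0,\qquad Du_j(z_\eps)^TW_\eps^jDu_j(z_\eps)=a_j^\eps\,w_\eps w_\eps^T
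\]
for a probability vector $a^\eps$. For $j\notin J_s$ we have $W^j_\eps Du_j=0$, so $a^\eps_j=0$. The $W_\eps$ are bounded by Lemma~\ref{lem:cert}(a), and
\[
u_j(z+\eps h)=u_j(z_\eps)+\eps Du_j(z_\eps)(h-h^*)+O(\eps^2).
\]
So the left side of~\eqref{limit} equals $a_j^\eps\,(w_\eps^T(h-h^*))^2+O(\eps)$. There are finitely many pairs $(s,f)$, so along one sequence all the vectors $a^\eps$ converge. This proves~\eqref{limit}.

\emph{Step 2: the assignment.} Order $J$, and call the first $j$ with $a_j(s,f)\ne0$ the \emph{leading column} of $(s,f)$. By the pigeonhole principle, $\tau(\nu_s)$ members of $\Gamma_s$ share a leading column $j(s)\in J_s$. Their squares span $\Sy[\hat V_s]$. Hence for each $j$ we can select $\dim Q_j$ pairs with leading column $j$ whose squares $f^2$ form a basis of $Q_j$.

The functions $h\mapsto f(h)^2a(s,f)\in\R^J$ of all selected pairs are linearly independent. Indeed, in a nontrivial relation let $j$ be the first leading column that occurs with a nonzero coefficient. Coordinate $j$ of the relation is then a nontrivial relation in the basis of $Q_j$, which is impossible.

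These functions are already independent on some finite set of points $h$. The left side of~\eqref{limit} is linear in $W_\eps$. So for small $\eps$ in the sequence, the selected $W_\eps$ are linearly independent. They span a subspace of $M$ of dimension $\sum_j\dim Q_j$. The map $\phi$ sends this subspace into $\sum_{s\in\cC}\Sy[V_s]$, with a kernel of dimension at most $\delta(X)$.
\end{proof}

\begin{assumption}\label{ass:main}
$\cC$ is a subtree of the clique tree with at least one edge. Every edge of $\cC$ satisfies $|\C_{st}|\ge k$ and $\nu_{st}\ge\nu$, where $k$ and $\nu$ are positive integers. We write $n_\cC=|\bigcup_{s\in\cC}\C_s|$.
\end{assumption}

If $\rank X=r<k$, the condition on $\nu_{st}$ holds automatically with $\nu=k-r$. The hypothesis of~\cite{RK} is the case of a single edge. For a $k$-connected pattern that is not complete, $\cC$ may be the whole tree, and the next theorem gives~\eqref{headline}.

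\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{ass:main} holds, and consider any lift of $K_\F$ of order at most $\beta$. Then $\beta>k$ and
\[
\delta(X)\ \ge\ \frac{\nu(\nu+1)}{2}\left\lceil\frac{n_\cC-\beta}{\beta-k}\right\rceil .
\]
If $X$ is feasible in~\eqref{sdp}, the same bound holds for $\deg Y$ at every $Y$ over $X$. In particular, all these points are primal degenerate when $\beta<n_\cC$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:assign} to $\cC$. The assignment divides $\cC$ into $\rho$ nonempty classes, one for each column that it uses.

\emph{Each class after the first contributes $\tau(\nu)$.} The family $(\hat V_s)_{s\in\cC}$ satisfies the hypothesis of Lemma~\ref{lem:count} for the same reason as $(V_s)_{s\in\cC}$, and the two families have the same dimensions on vertices and edges. So $\dim\sum_{s\in\cC}\Sy[V_s]=\dim\sum_jQ_j$, and~\eqref{key} becomes
\[
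\delta(X)\ge\sum_j\dim Q_j-\dim\sum_jQ_j .
\]
As $\cC$ is connected, the classes can be listed so that each one after the first is joined to an earlier one by an edge $(s,t)$. Its space $Q_j$ meets the sum of the earlier ones in a space containing $\Sy[\hat V_s\cap\hat V_t]$, of dimension $\tau(\nu_{st})\ge\tau(\nu)$. Therefore $\delta(X)\ge(\rho-1)\tau(\nu)$.

\emph{There are many classes.} Root $\cC$ and list it with parents first. For the root, let $\mathsf{R}_s$ be any subset of $\C_s$ with $|\C_s|-k$ nodes. For other $s$, let $\mathsf{R}_s$ be the part of $\C_s$ outside its parent. Each $\mathsf{R}_s$ is nonempty and meets no earlier clique, and
\[
|\C_s|\ge|\mathsf{R}_s|+k,\qquad\sum_{s\in\cC}|\mathsf{R}_s|=n_\cC-k .
\]
Consider the class of column $j$, and add up the spaces $\R^{\C_s}\cap z^\perp\subseteq E_j(z)$ of its members in the listed order. The first has dimension $|\C_s|-1\ge k-1+|\mathsf{R}_s|$. Each later one raises the dimension by at least $|\mathsf{R}_s|$. Indeed, it projects onto $\R^{\mathsf{R}_s}$, because $z$ has a nonzero coordinate in $\C_s\setminus\mathsf{R}_s$, whereas the earlier spaces project to $0$. By~\eqref{dimE},
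\[
1\le\sum_{s:\,j(s)=j}|\mathsf{R}_s|\le\beta-k .
\]
Summing over the classes gives $n_\cC-k\le\rho(\beta-k)$, that is, $\rho-1\ge\lceil(n_\cC-\beta)/(\beta-k)\rceil$. The statement about $\deg Y$ follows from Lemma~\ref{lem:cert}(b).
\end{proof}

\subsection{Sharpness and Optimality of the Conversion Approach}\label{sec:sharp}

Delete from the clique tree all edges with $\nu_{st}=0$. Let $\beta^*(X)$ be the largest number of nodes covered by one component of the remaining forest.

\begin{theorem}\label{thm:sharp}
Let $\delta_\beta(X)$ be the minimum of $\delta(X)$ over all lifts of $K_\F$ of order at most $\beta$, and $\infty$ if there is no such lift.
\begin{enumerate}[(a)]
\item $\delta_\beta(X)=0$ if and only if $\beta\ge\beta^*(X)$.
\item If every maximal clique has exactly $\beta$ nodes, then $\delta_\beta(X)=\sum_\cE\tau(\nu_{st})$, and the conversion lift of the clique tree attains this value.
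\item Let $\F=\{\{i,i'\}:0<|i-i'|\le k\}$ and $k<\beta\le n$. Suppose that $X$ and its principal submatrices on $k$ consecutive indices all have rank $r<k$. Then
\[
\delta_\beta(X)=\tau(k-r)\left\lceil\frac{n-\beta}{\beta-k}\right\rceil .
\]
\end{enumerate}
If $X$ is feasible and primal nondegenerate in~\eqref{sdp}, the three statements also hold for the minimum of $\deg Y$ over all these lifts and all $Y$ over $X$.
\end{theorem}

\begin{proof}
Each upper bound below comes from a conversion lift. The last assertion therefore follows from Lemmas~\ref{lem:cert}(b) and~\ref{lem:conv}.

(a) Merging each component into a single set gives a tree decomposition with sets of size at most $\beta^*(X)$ and with $\nu_{st}=0$ on every edge. Its conversion lift has $\delta(X)=0$ by Lemma~\ref{lem:conv}. Conversely, let a lift of order at most $\beta$ have $\delta(X)=0$. A component with an edge covers at most $\beta$ nodes, by Theorem~\ref{thm:main} with $k=\nu=1$. So does a component consisting of one clique $\C$. Indeed, $K_\F$ projects onto $\Sy_+^{|\C|}$, and every lift of that cone has order at least $|\C|$~\cite{Averkov}.

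(b) Apply Lemma~\ref{lem:assign} with $\cC=\cS$. For distinct $s,t\in\cS$, the spaces $\R^{\C_s}\cap z^\perp$ and $\R^{\C_t}\cap z^\perp$ have dimension $\beta-1$ and different supports. By~\eqref{dimE}, no column serves both. The right side of~\eqref{key} is thus $\sum_{s\in\cS}\tau(\nu_s)$. A clique outside $\cS$ has $V_s=0$ or is an isolated node, so Lemma~\ref{lem:count} gives $\dim\sum_{s\in\cS}\Sy[V_s]=\sum_{s\in\cS}\tau(\nu_s)-\sum_\cE\tau(\nu_{st})$. This proves the lower bound, and Lemma~\ref{lem:conv} gives the upper bound.

(c) The case $\beta=n$ follows from (a). Otherwise the maximal cliques are the intervals of $k+1$ nodes, and Theorem~\ref{thm:main} gives the lower bound. For the upper bound, cover $\nodes$ by $\lceil(n-k)/(\beta-k)\rceil$ intervals of at most $\beta$ nodes, with consecutive intervals sharing $k$ nodes. Every edge of this tree decomposition has $\nu_{st}=k-r$, and Lemma~\ref{lem:conv} applies.
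\end{proof}

Since $\delta(X)\le\dim L^\perp$, the case $X=0$ of (c) has a further consequence. For the band pattern, the least number of equations defining $\cL$ in a lift of order at most $\beta$ is exactly $\tau(k)\lceil(n-\beta)/(\beta-k)\rceil$, the number used by the covering above.

\subsection{Non-chordal Patterns}\label{sec:nonchordal}

One might try to lift the cone of the original pattern without first passing to a chordal extension. At rank-one solutions this does not remove the degeneracy. A non-chordal pattern may have no cliques larger than its edges, so we replace the matrices $ww^T$ by stress matrices of stretched cycles, a standard device in rigidity theory (see~\cite{JordanNguyen}).

\begin{theorem}\label{thm:nonchordal}
Let $\F$ be any pattern and $X=xx^T$. Suppose that the graph has a $2$-connected subgraph with $n'\ge3$ nodes, on which $x$ has no zero entry. Consider any lift of $K_\F$ of order at most $\beta$. Then $\beta\ge3$ and
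\[
\delta(X)\ge\left\lceil\frac{n'-\beta}{\beta-2}\right\rceil .
\]
If the graph is a cycle and $n'=n$, the bound is attained for each $3\le\beta\le n$.
\end{theorem}

\begin{proof}
Composing $\pi$ with the restriction to the subgraph gives a lift of the cone of the subgraph. Its certificates are certificates of the given lift, so $\delta(X)$ does not increase. After this step and a diagonal scaling, we may assume that the graph is $2$-connected, $n'=n$ and $x=\one$.

By~\cite{LEC}, the nodes of a $2$-connected graph can be numbered so that $1$ and $n$ are adjacent and every other node has both a lower and a higher neighbor. For $z_1<\dots<z_n$ define $S(z)\in\Sy_\F$ by
\[
h^TS(z)h=\sum_{1=i_0<\dots<i_l=n}\left(\sum_{e=1}^{l}\frac{(h_{i_e}-h_{i_{e-1}})^2}{z_{i_e}-z_{i_{e-1}}}-\frac{(h_n-h_1)^2}{z_n-z_1}\right),
\]
where the outer sum is over the increasing paths of the graph from $1$ to $n$. By the Cauchy--Schwarz inequality each bracket is nonnegative, and it vanishes exactly when $h$ is an affine function of $z$ along the path. Every node lies on such a path, and the affine function is determined by $h_1$ and $h_n$. So $S(z)\in K_\F^*$ and $\ker S(z)=\spn\{\one,z\}$.

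Take a regular ball of increasing vectors. For $z$ in it, regard the $q_j(\cdot,z)$ as linear functionals on $M$. Let $\rho$ be the largest dimension of their span, attained at $\bar z$, and put $\bar S=S(\bar z)$.

\emph{Step 1: $\rho\le\delta(X)+1$.} Let $g$ be a linear combination of the $q_j(\cdot,\bar z)$ that vanishes on $M\cap\ker\phi$. Then $g=\lambda\circ\phi$ for a linear functional $\lambda$ on $\phi(M)$. The $q_j$ are nonnegative on $M_+$. Hence~\eqref{factor} and Lemma~\ref{lem:cert}(a) give a constant $c$ with
\begin{equation}\label{dominated}
|\lambda(S)|\le c\,\bar z^TS\bar z\qquad\text{for all }S\in K_\F^*\text{ with }S\one=0 .
\end{equation}
In particular $\lambda(\bar S)=0$. Let $S'\in\phi(M)$ satisfy $\bar z^TS'\bar z=0$, let $\Lambda$ be the graph Laplacian, and let $\eta>0$. The matrix $S'+\eta\Lambda$ annihilates $\one$, and its quadratic form is positive at $\bar z$. So $\bar S+\theta(S'+\eta\Lambda)\succeq0$ for small $\theta>0$. By~\eqref{dominated}, $|\lambda(S'+\eta\Lambda)|\le c\eta\,\bar z^T\Lambda\bar z$, and letting $\eta\to0$ gives $\lambda(S')=0$. Thus $\lambda$ is a multiple of $S\mapsto\bar z^TS\bar z$. Restriction to $M\cap\ker\phi$ therefore has a kernel of dimension at most $1$ on the span of the $q_j(\cdot,\bar z)$.

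\emph{Step 2: $n-2\le\rho\max\{\beta-2,0\}$.} Let $J_0$ index a basis among the $q_j(\cdot,\bar z)$. For $z$ near $\bar z$ the functionals $q_j(\cdot,z)$, $j\in J_0$, remain independent, and by the maximality of $\rho$ they span the others. So there are continuous functions $c_j$ near $\bar z$ with
\begin{equation}\label{basis}
z^T\phi(W)z=\sum_{j\in J_0}c_j(z)\,q_j(W,z)\qquad(W\in M).
\end{equation}
Let $y\to\one$ through vectors that are not orthogonal to any nonzero $E_j(\bar z)$. With $G=\diag(y)^{-1}$, the matrix $G\,S(G\bar z)\,G$ lies in $K_\F^*$, annihilates $y$ and $\bar z$, and tends to $\bar S$. Take a positive semidefinite certificate of it and apply Lemma~\ref{lem:split} at $\bar z$. The resulting $S_j$ have range in $E_j(\bar z)\cap y^\perp$, and so have rank at most $\max\{\beta-2,0\}$.

Along a subsequence these certificates converge to a certificate $W\in M_+$ of $\bar S$, whose matrices $S_j$ obey the same rank bound. Put $z=\bar z+\eps h$ in~\eqref{basis}, divide by $\eps^2$ and let $\eps\to0$. This gives $\bar S=\sum_{j\in J_0}c_j(\bar z)S_j$. Since $\rank\bar S=n-2$, Step 2 follows.

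The two steps give $\beta\ge3$ and the stated bound. For the cycle $1,2,\dots,n$, cover $\{2,\dots,n\}$ by $\lceil(n-2)/(\beta-2)\rceil$ intervals of at most $\beta-1$ nodes, with consecutive intervals sharing one node, and add node $1$ to each. Every edge of this tree decomposition has $\nu_{st}=1$, so Lemma~\ref{lem:conv} shows that the bound is attained.
\end{proof}

\subsection{Dual Non-uniqueness and Ill-conditioning in IPM}\label{sec:dual}

The condition for non-uniqueness in~\cite[Theorem~2]{RK} involves the multipliers of the converted problem. The hypothesis below concerns only the original SDP.

\begin{assumption}\label{ass:sc}
$X^*$ is feasible in~\eqref{sdp}, and there is $S^*=A_0+\sum_p\zeta_pA_p\succeq0$ with $S^*X^*=0$ and $\rank X^*+\rank S^*=n$.
\end{assumption}

Write all the equations of~\eqref{lifted} as $\mathcal{A}(Y)=d$ with $\mathcal{A}$ surjective, so that $\range\mathcal{A}^*=\Np$. The central path, when it exists, consists of primal feasible $Y_\mu\succ0$ and dual slacks $W_\mu$ with $Y_\mu W_\mu=\mu I$. The Schur complement $H_\mu$ on this path is given by
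\begin{equation}\label{schur}
y^TH_\mu y=\tr(\Delta Y_\mu\Delta W_\mu^{-1})=\mu^{-1}\|Y_\mu^{1/2}\Delta Y_\mu^{1/2}\|_F^2,\qquad\Delta=\mathcal{A}^*y .
\end{equation}
The effect of degeneracy on its spectrum was analyzed by Toh~\cite{Toh}. We give a direct argument that needs no complementarity assumption on the lifted problem.

\begin{theorem}\label{thm:dual}
Suppose Assumption~\ref{ass:sc} holds, and consider any lift of $K_\F$.
\begin{enumerate}[(a)]
\item The optimal dual slacks of~\eqref{lifted} form a set of dimension at least $\delta(X^*)$.
\item If the central path exists, at least $\delta(X^*)$ eigenvalues of $H_\mu$ are $O(\mu)$ as $\mu\downarrow0$. If also $\delta(X^*)\ge1$ and some $b_p\ne0$, the condition number of $H_\mu$ is $\Omega(\mu^{-2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By Lemma~\ref{lem:cert}(a), $\phi(M_+)=\{S\in K_\F^*:S\bullet X^*=0\}$. Every member of this cone has range in $\ker X^*=\range S^*$, so $S^*$ lies in its relative interior. A linear map sends the relative interior of a convex set onto that of its image. Hence $S^*=\phi(W^*)$ for some $W^*$ in the relative interior of $M_+$.

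For all small $\Delta\in M\cap\ker\phi$, the matrix $W=W^*+\Delta$ is then a certificate of $S^*$ in $M_+$. It satisfies $W-\pi^*(S^*)\in L^\perp$, so $W-\pi^*(A_0)\in\Np$ and $W$ is a feasible dual slack. It is optimal because $W\bullet Y=0$ for $Y$ over $X^*$.

(b) Let $\bar n=\sum_in_i$. The number $W^*\bullet Y_\mu$ is the primal optimality gap of $Y_\mu$, so it is at most $W_\mu\bullet Y_\mu=\bar n\mu$. For small $\Delta\in M\cap\ker\phi$ we have $-W^*\preceq\Delta\preceq W^*$, and therefore
\[
\|Y_\mu^{1/2}\Delta Y_\mu^{1/2}\|_2\le W^*\bullet Y_\mu\le\bar n\mu .
\]
Since $M\cap\ker\phi\subseteq\range\mathcal{A}^*$, the form~\eqref{schur} is $O(\mu)\|y\|^2$ on a fixed subspace of dimension $\delta(X^*)$. The Courant--Fischer theorem gives the first claim. If some $b_p\ne0$, then $d\ne0$. For $y=d$ the matrix $Y_\mu^{1/2}\Delta Y_\mu^{1/2}$ has trace $\|d\|^2$, so $d^TH_\mu d\ge\|d\|^4/(\bar n\mu)$. The largest eigenvalue is thus $\Omega(\mu^{-1})$.
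\end{proof}

\section{Examples}\label{sec:examples}

Let $\Lambda$ be the Laplacian of a connected pattern $\F$, and consider the problem of MAXCUT type
\begin{equation}\label{example}
\min\ \Lambda\bullet X\quad\text{s.t.}\quad X_{ii}=1\ \ (i\in\nodes),\quad X\succeq0 .
\end{equation}
Its unique solution is $X^*=\one\one^T$, and Assumption~\ref{ass:sc} holds with $S^*=\Lambda$. The solution is primal nondegenerate, since a diagonal matrix that annihilates $\one$ is zero.

\subsection{The Four-Cycle}

For the $4$-cycle, \eqref{example} is the example of~\cite{RK}, up to signs and a constant in the objective. By Theorems~\ref{thm:nonchordal} and~\ref{thm:dual}, every lift with blocks of order at most $3$ is degenerate at all of its optimal points and has infinitely many optimal multipliers. On its central path, the condition number grows at least at the rate $\mu^{-2}$ that was observed in~\cite{RK} for the conversion.

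\subsection{A Band Pattern}

For the band pattern with $n=1000$ and $k=10$, Theorem~\ref{thm:sharp}(c) gives the exact minimum of $\deg Y$ over all lifts of order at most $\beta$ and all their optimal points.
\[
\begin{array}{c|ccccc}
\beta & 11 & 20 & 100 & 999 & 1000\\ \hline
\min\deg Y & 44505 & 4410 & 450 & 45 & 0
\end{array}
\]

\section{Conclusions \& Future Work}\label{sec:concl}

The degeneracy found in~\cite{RK} is forced by the size of the blocks. For a chordal pattern, it can be removed exactly when the blocks are large enough to merge all cliques linked by singular overlaps. For band patterns, merging cliques gives the best possible trade-off between block order and degeneracy.

Three questions remain open. First, we have not determined $\delta_\beta(X)$ for every chordal pattern and every $\beta<\beta^*(X)$. Second, Theorem~\ref{thm:nonchordal} is limited to rank one. Third, our lifts represent the whole cone $K_\F$, so the bounds do not cover formulations that are valid only on the affine section defined by particular constraints.

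\end{document}
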